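# The Limits of Upskilling and Verification Amplification under AI

Claude

*Autonomous unpublished manuscript*

## Abstract

In the delegation–verification model of Huang, Xiao, and Vishnoi, a rational worker decides whether to hand a task to AI and how carefully to check the result. The institution weights failure, relative to effort, $\kappa>1$ times as heavily as the worker does. We determine which improvements of the worker and the AI never lower institutional quality on any task. As in that paper's examples, AI use is free and verification reliability multiplies effort.

We give the exact worst-case factor by which the institution's loss can grow when verification, execution, and AI accuracy improve together. Better verification and better AI, in any amounts, can multiply the loss by a factor approaching $\kappa$ if execution cost is unchanged. Every nontrivial safe improvement divides execution cost by at least $\kappa$. With linear, uncapped verification costs and an unchanged AI, the safe set is larger: skill gains by factors $a$ and $b$ are safe exactly when $(\kappa-1)|a-b|\le(a-1)(b-1)$.

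We then show that the model's single-task quality threshold does not extend to jobs whose tasks differ in observable difficulty. For every smooth, strictly curved detection function, every Lipschitz function of verification reliability on a compact positive interval is, up to positive scaling, exactly the effect of AI on quality in some job.

## 1 Introduction

An institution that deploys AI can train its workers to verify better, train them to execute more cheaply, or buy a more accurate model. Each step helps the worker. The institution may still lose, because the worker responds by changing workflows and does not bear the full cost of failure.

Huang, Xiao, and Vishnoi [1] formalize this tension. On a fixed task, they show that AI raises quality exactly for workers above a threshold of verification reliability, a pattern they call verification amplification. Among workers who delegate, quality is monotone in both skills. They also observe that better verification or better AI can trigger a harmful change of workflow.

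A training program or an AI upgrade, however, affects many tasks at once. This leads to our question: *which comparisons between workers hold on every task, and how badly can the others fail?*

**Related work.** The closest results are Theorem 3.5 and Lemma 3.10 of [1], together with that paper's study of interventions. These give the threshold, monotonicity within the delegation regime, and examples of non-monotonicity across regimes. The paper also reports that its qualitative phenomena persist under heterogeneous difficulty. Our job-level results show that the threshold itself need not.

Other models also exhibit harm from AI or from its improvement. Gans [2] derives over-delegation from private effort costs. Bastani and Cachon [3] show that oversight becomes expensive to motivate as AI errors become rare, and Yin, Su, and Li [4] propose sentinel tasks as a remedy. Qi and Wang [5] obtain harm from misperceived AI capability, and Gan and Gan [6] from reduced investment in checking skill. In contract theory, a stochastically stronger agent can lower the principal's optimal revenue [7]. Offsetting behavior and substitution between kinds of effort are classical themes [8, 9]. We are not aware of an earlier exact ratio, characterization of safe improvements, or realization theorem for this model.

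We borrow three ideas. Asking how much extra capacity compensates for selfish behavior follows Roughgarden and Tardos [10]. Certifying a worst-case ratio by combining optimality conditions follows the primal–dual approach to the price of anarchy [11]. Realizing arbitrary functions by aggregation is in the spirit of the Sonnenschein–Mantel–Debreu theorem [12].

**Our contributions.** Let verification reliability rise by a factor $a$, execution cost fall by a factor $b$, and the AI's error rate fall by a factor $r$. Under the assumptions of Section 2:

- We compute the exact worst-case ratio of institutional loss after the change to loss before it (Theorem 3.1). This identifies all improvements that are safe on every task (Corollary 3.2).
- For linear, uncapped verification costs and $r=1$, we compute the ratio again. The safe set now reaches the status quo, in a cusp around $a=b$. Any AI upgrade, however small, removes the cusp (Theorem 3.3).
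- For every smooth, strictly curved detection function, we realize every Lipschitz quality curve on a compact positive interval, up to scale, by a job whose tasks are totally ordered by difficulty (Theorem 3.4).
- For the same detection functions, we realize every ranking of finitely many sufficiently similar workers that respects proportional improvement of both skills (Theorem 3.5).

Thus verification reliability, which decides who benefits from AI on one task, does not by itself order workers across tasks.

## 2 Model

We use the model of [1], rewritten in terms of losses.

**Action space and workflow.** The worker either works manually or delegates with verification effort $s\in[0,1]$. Manual work fails with probability $q=1-p_w$, and the AI fails with probability $e=1-p_a\in(0,1]$. An AI error is detected with probability $F(\alpha s)$, where $\alpha>0$ is verification reliability. After detection, the worker redoes the task. Utilities are affine in the delegation probability, so randomization can be ignored. As in [1], ties go to delegation.

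The *detection curve* $F:[0,\infty)\to[0,1)$ is increasing, strictly concave, and continuously differentiable, with $F(0)=0$. This covers the exponential and inverse-linear forms of [1]. We call $w=\alpha s$ the *depth* of verification. We call $F$ *regular* if it is twice continuously differentiable with $F''<0$. Both forms are regular.

**Costs.** The worker gains $b_W$ from success and loses $\ell_W$ from failure. We measure costs in units of $S=b_W+\ell_W$. Execution costs $c\ge0$. Verification costs $v(s)$, where $v$ is increasing, convex, and continuously differentiable, with $v(0)=0$. Linear costs $v(s)=\sigma s$ are allowed, as in the default instantiation of [1]. AI use is free except in Proposition 4.1.

We assume $m:=q+c\in(0,1)$. In all our constructions $m$ can be made arbitrarily small, so they also meet the requirement in [1] that pre-AI utility be nonnegative, provided $b_W>0$.

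Each action has a failure probability $P$, a verification cost $X$, and an execution cost $Y$:

$$
(P,X,Y)=\begin{cases}(q,\ 0,\ c)&\text{for manual work},\\ (e-z+zq,\ v(s),\ zc),\quad z=eF(\alpha s),&\text{for delegation.}\end{cases}
$$

**Worker quality.** The institution has stakes $b_I,\ell_I$ and bears a share $\xi>0$ of the costs. We fix

$$
\kappa:=\frac{b_I+\ell_I}{\xi S}>1,
$$

where the inequality is Assumption 3.2 of [1]. The worker minimizes $V$, and the institution suffers $L$:

$$
V=P+X+Y,\qquad L=\kappa P+X+Y=V+(\kappa-1)P. \tag{1}
$$

Worker quality is $Q=b_I-\xi SL$, evaluated at the worker's optimal action. So $L$ measures the shortfall from costless success. The no-AI baseline is $Q_0=b_I-\xi S(\kappa q+c)$.

Conditional on delegation, the worker minimizes the strictly convex function

$$
e-e(1-m)F(\alpha s)+v(s). \tag{2}
$$

We write $V_D$ for its minimum. The worker delegates exactly when $V_D\le m$.

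**Improvements.** An *improvement* $(a,b,r)\in[1,\infty)^3$ replaces $(\alpha,c,e)$ by $(a\alpha,c/b,e/r)$. It is *nontrivial* if it differs from $(1,1,1)$. Tildes denote quantities after the improvement. Its *worst-case ratio* is

$$
R(a,b,r)=\sup \tilde L/L,
$$

where the supremum is over all instances $(e,q,c,v,F,\alpha)$. The improvement is *safe* if $R\le1$, that is, if it never lowers quality.

In the *uncapped linear model*, we require $v(s)=\sigma s$ and allow all $s\ge0$. We write $R_{\rm lin}$ for the corresponding ratio.

**Jobs.** A *job* is a probability distribution over tasks $(e,q,c,\sigma)$ with linear verification costs, common stakes, and a common detection curve. The worker sees each task before choosing an action. Both $Q$ and $Q_0$ are averaged over tasks.

## 3 Theoretical results

For $1\le x\le y$ with $y>1$, define

$$
\Gamma(x,y)=\frac1x+\frac{(\kappa-1)(y-x)}{x(y-1)}.
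$$

We have $\Gamma(1,y)=\kappa$, $\Gamma(y,y)=1/y$, and

$$
\Gamma(x,y)\le1\iff(\kappa-1)(y-x)\le(x-1)(y-1). \tag{3}
$$

**The cost of an improvement.**

**Theorem 3.1 (Worst-case ratio).** *For every nontrivial improvement,*

$$
R(a,b,r)=\max\Big\{1,\quad \frac\kappa b,\quad \Gamma(a,b)\ \text{ if } a<b,\quad \frac\kappa a\ \text{ if } a<r\Big\}. \tag{4}
$$

*A term is omitted when its condition fails. The supremum is unchanged if $v$ is required to be linear.*

*If the supremum is restricted to curves with $1-F$ log-convex, it equals (4) without the last term. That value is already the supremum for $F(w)=1-\exp(-w)$ with linear $v$.*

Each nonconstant term has its own mechanism:

- $\kappa/b$ comes from a manual worker who starts to delegate.
- $\Gamma(a,b)$ comes from a careful verifier who returns to cheaper but less accurate manual work.
- $\kappa/a$ comes from a verifier who stops checking a better AI.

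The third mechanism cannot occur for either detection form in [1], since both have log-convex $1-F$. With exponential detection, the worst-case ratio of a nontrivial improvement does not depend on $r$ at all.

Formula (4) and equivalence (3) give the following.

**Corollary 3.2 (Safe improvements).** *A nontrivial improvement is safe if and only if*

$$
b\ge\kappa,\qquad a\ge\min\{r,\kappa\},\qquad(\kappa-1)(b-a)\le(a-1)(b-1). \tag{5}
$$

*If $b=1$, its worst-case ratio is $\kappa$, whatever the values of $a$ and $r$.*

Our example for the term $\kappa/b$ uses the cap on verification effort. The next theorem describes what changes without the cap.

**Theorem 3.3 (Linear, uncapped verification).** *In the uncapped linear model:*

1. *For $(a,b)\ne(1,1)$, we have $R_{\rm lin}(a,b,1)=\max\{1,\Gamma(\min\{a,b\},\max\{a,b\})\}$. Hence $(a,b,1)$ is safe if and only if*
$$
(\kappa-1)\,|a-b|\le(a-1)(b-1). \tag{6}
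$$
2. *For every $r>1$, the improvement $(a,b,r)$ is safe if and only if (5) holds.*

Near $(1,1)$, the right side of (6) is of second order. Small skill gains are therefore safe only when they are proportional to first order.

**Quality across a job.** On one task, the workers who benefit from AI form an upper interval in $\alpha$ [1, Theorem 3.5]. Across a job, no restriction of this kind survives.

**Theorem 3.4 (Every quality curve occurs).** *Fix the stakes, a regular detection curve, and an interval $I=[\alpha_0,\alpha_1]\subset(0,\infty)$. For every Lipschitz function $T:I\to\mathbb R$, there are a job and a constant $\gamma>0$ such that*

$$
Q(\alpha)-Q_0=\gamma\,T(\alpha)\qquad\text{for all }\alpha\in I.
$$

*The tasks can be totally ordered by difficulty: of any two, one is at least as large in all of $e,q,c,\sigma$.*

Taking $T$ decreasing with a sign change reverses verification amplification on $I$: AI helps the weak verifiers and harms the strong ones. Taking $T$ to be a difference of distance functions shows that any two disjoint relatively open subsets of $I$ can be exactly the helped set and the harmed set.

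Our last theorem lets both skills vary. Given distinct points $(x_i,y_i)\in\mathbb R^2$, $i=1,\dots,n$, let worker $i$ have reliability $\alpha_0\exp(\varepsilon x_i)$ and execution costs multiplied by $\exp(-\varepsilon y_i)$. Write $i\succ j$ if $x_i-x_j=y_i-y_j>0$. This means that worker $i$ is a proportional improvement of worker $j$.

**Theorem 3.5 (Every local ranking occurs).** *Fix the stakes, a regular detection curve, and $\alpha_0>0$. Let $T_1,\dots,T_n$ be real numbers with $T_i\ge T_j$ whenever $i\succ j$. There are constants $\gamma>0$ and $C$, and for every sufficiently small $\varepsilon>0$ a job with finitely many tasks, such that*

$$
Q(\text{worker }i)=C+\gamma T_i+O(\varepsilon)\qquad(i=1,\dots,n).
$$

*This holds with or without the effort cap.*

The scale $\gamma$ does not shrink with $\varepsilon$. Every strict ranking that extends $\succ$ therefore occurs for small $\varepsilon$. In the uncapped linear model, Theorem 3.3 shows that no other strict ranking can occur.

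### 3.1 Overview of the proofs

**To Theorems 3.1 and 3.3.** When the worker changes workflows, we combine the two inequalities that express optimality before and after the change.

**Lemma 3.6 (Revealed preference).** *Let $n_1,\dots,n_k\ge1$ have minimum $x$ and maximum $y>1$. Suppose nonnegative numbers $P,C_j,\hat P,\hat C_j$ satisfy*

$$
P+\sum_j C_j\le\hat P+\sum_j\hat C_j,\qquad \hat P+\sum_j\frac{\hat C_j}{n_j}\le P+\sum_j\frac{C_j}{n_j}.
$$

*Then $\kappa\hat P+\sum_j\hat C_j/n_j\le\max\{1,\Gamma(x,y)\}\,\big(\kappa P+\sum_jC_j\big)$.*

When the worker keeps delegating, we use first-order conditions. The next lemma extends [1, Lemma 3.10] to simultaneous AI upgrades.

**Lemma 3.7 (Monotonicity within delegation).** *Suppose the worker delegates both before and after an improvement. If $a\ge r$, or if $1-F$ is log-convex, then $\tilde L\le L$.*

For the lower bounds, we make errors rare, so that redoing a task contributes only second-order terms. A *limit instance* consists of numbers $e,\sigma,\alpha>0$ and $q,c\ge0$ with $q+c>0$, not necessarily below one, and a curve $F$. The curve is either a detection curve or $\vartheta\min\{w,1\}$ with $\vartheta\in(0,1]$. The triples $(P,X,Y)$ are

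$$
(q,0,c)\ \text{ for manual work},\qquad \big(e(1-F(\alpha s)),\ \sigma s,\ 0\big)\ \text{ for delegation.}
$$

**Lemma 3.8 (Rare-error limit).** *Suppose a limit instance has unique optimal actions before and after an improvement. Then its ratio $\tilde L/L$ is a limit of ratios of genuine instances with linear $v$. If $F$ is a detection curve, these instances can use the same $F$. This holds with or without the effort cap.*

**To Theorems 3.4 and 3.5.** We build tasks on which the worker starts to delegate at a prescribed reliability, and on which quality then jumps in a prescribed direction.

**Lemma 3.9 (Critical tasks).** *Fix $w>0$ and $m\in(0,1)$. Define $N$, $e$, and $\theta$ by*

$$
N=1-F(w)+wF'(w),\qquad(1-e)m=e(1-m)N,\qquad\theta=e(1-m)F'(w).
$$

*For $c\in[0,m]$ and $t>w$, consider the task $(e,\ m-c,\ c,\ \theta t)$. The worker delegates exactly when $\alpha\ge t$. At $\alpha=t$, the worker is indifferent, verifies to depth $w$, and fails with probability exceeding that of manual work by*

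$$
J(c)=(1-eF(w))\,c-\theta w.
$$

*Moreover, $J(0)<0<J(m)$.*

For Theorem 3.4, we mix a continuum of upward and downward jumps, with weights given by a nonlinear Volterra equation. For Theorem 3.5, we pair two tasks whose jumps cancel for all workers except those on one line of proportional improvement.

## 4 Interventions and model extensions

**Training.** The default parameters of [1] give $\kappa=26/4.2\approx6.19$. By Corollary 3.2, a nontrivial improvement that is safe on all tasks with these stakes must cut execution cost by more than 83%.

In the uncapped linear model, doubling both skills is safe. Doubling verification reliability once more is not: $R_{\rm lin}(4,2,1)=\Gamma(2,4)\approx2.23$. On some tasks, this stronger worker causes more than twice the loss of the untrained one.

**Other workflows.** Lemma 3.6 does not use the structure of the action set. The upper bound in Theorem 3.3(1) therefore holds for any fixed menu of workflows whose cost components are divided by fixed factors, including multi-round workflows and partial re-execution. Only the smallest and largest factors matter.

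**Costly AI.** The assumption that AI is free is the favorable case.

**Proposition 4.1 (A fixed AI fee).** *Suppose instances may include a fee for delegation, which enters $V$ and $L$ like any other cost and is not reduced by the improvement. Then every nontrivial improvement has worst-case ratio $\kappa$.*

**The size of reversals.** Some scaling in Theorem 3.4 is unavoidable.

**Proposition 4.2 (Total decline).** *For every job and all reliabilities $\alpha_1<\dots<\alpha_n$,*

$$
\sum_{j<n}\max\{Q(\alpha_j)-Q(\alpha_{j+1}),0\}\le(\kappa-1)(b_I-Q_0).
$$

*The constant $\kappa-1$ is best possible.*

## 5 Omitted proofs

We begin with an observation used throughout. The improved worker can imitate any original action, replacing effort $s$ by $s/a$. Since $v(s/a)\le v(s)/a$, the resulting triple is at most $(P,X/a,Y/b)$ in each coordinate. Applying this to the original optimum gives

$$
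\tilde V\le P+\frac Xa+\frac Yb\le V,\qquad \tilde L\le\kappa\tilde V\le\kappa P+\frac\kappa aX+\frac\kappa bY. \tag{7}
$$

### 5.1 Proof of Lemma 3.6: Revealed preference

Let $\lambda=(\kappa-1)/(y-1)$ and $g(t)=(\kappa+\lambda)t-\lambda$. Then

$$
g(1)=\kappa,\qquad g(1/y)=1/y,\qquad g(1/x)=\Gamma(x,y).
$$

Since $g$ has slope greater than one, $1/n_j\le g(1/n_j)\le\Gamma(x,y)$ for every $j$.

Multiply the first hypothesis by $\lambda$, multiply the second by $\kappa+\lambda$, and add. Rearranging gives

$$
\kappa\hat P+\sum_jg(1/n_j)\hat C_j\le\kappa P+\sum_jg(1/n_j)C_j.
$$

Use the lower bound on $g(1/n_j)$ on the left and the upper bound on the right. ∎

### 5.2 Proof of Lemma 3.7: Monotonicity within delegation

By (1) and (7), it suffices to show that $\tilde P\le P$.

Suppose that $\tilde w<w$. Then $\tilde s<s$, so $s>0$ and $\tilde s$ is below the cap. The first-order conditions for (2) give

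$$
\frac er(1-\tilde m)\,a\alpha F'(\tilde w)\le v'(\tilde s)\le v'(s)\le e(1-m)\,\alpha F'(w). \tag{8}
$$

If $a\ge r$, this is impossible, because $\tilde m\le m$ and $F'(\tilde w)>F'(w)$. Hence $\tilde w\ge w$. Since $P=e\big(1-(1-q)F(w)\big)$, it follows that $\tilde P\le P$.

Now let $1-F$ be log-convex, so that $H=F'/(1-F)$ is positive and non-increasing. Let $u=e(1-F(w))$ be the probability of an undetected error. If $\tilde u>u$, then $\tilde w<w$, and (8) reads

$$
(1-\tilde m)\,a\,\tilde u\,H(\tilde w)\le(1-m)\,u\,H(w).
$$

This is again impossible. Hence $\tilde u\le u$. Since $P=(1-q)u+qe$, it follows that $\tilde P\le P$. ∎

### 5.3 Proof of Lemma 3.8: Rare-error limit

Multiply $e,q,c,\sigma$ by $1/n$. If $F=\vartheta\min\{w,1\}$, also replace it by $F_n(w)=\vartheta w(1+w^n)^{-1/n}$. This is a detection curve, because its derivative $\vartheta(1+w^n)^{-1-1/n}$ is positive and strictly decreasing. It satisfies $2^{-1/n}F\le F_n\le F$.

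For large $n$, the result is a genuine instance. Its triples, multiplied by $n$, converge uniformly to those of the limit instance, because the terms $zq$ and $zc$ are $O(n^{-2})$.

The action set is compact. In the uncapped model, we may restrict to $s\le(q+c)/\sigma$, since larger efforts are worse than manual work. Uniqueness of the limiting optima now implies convergence of the optimal actions, and hence of the rescaled losses. The limiting loss $L$ is positive, so the ratios converge. ∎

### 5.4 Proof of Theorem 3.1: Worst-case ratio

**Upper bound.** There are three cases.

*The worker initially works manually.* Then $X=0$, and (7) gives $\tilde L\le\max\{1,\kappa/b\}L$.

*The worker switches from delegation to manual work.* If $b=1$, then (7) gives $\tilde L\le\kappa L=(\kappa/b)L$. Otherwise, let $x=\min\{a,b\}$. Initial optimality and (7) give

$$
P+X+Y\le q+c,\qquad q+c/b\le P+X/x+Y/b.
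$$

Apply Lemma 3.6 with alternative $(q,0,c)$ and factors $(x,b)$. It yields $\tilde L\le\max\{1,\Gamma(x,b)\}L$. This factor equals one when $a\ge b$.

*The worker delegates both times.* If $a\ge r$ or $1-F$ is log-convex, Lemma 3.7 gives $\tilde L\le L$. Otherwise $a<r$, and (7) gives $\tilde L\le\max\{1,\kappa/a,\kappa/b\}L$.

**Lower bound.** We give limit instances and apply Lemma 3.8. Below, $\eta>0$ is small. Examples 1–3 use $F(w)=1-\exp(-w)$. The ratio $1$ is attained with this curve by taking $c=0$, $e/r>q$, and $\sigma$ so large that nobody verifies.

*Example 1 (starting to delegate; $a>1$).* Set

$$
q=0,\qquad c=1,\qquad e=\frac{r(1-\eta)}b\exp(a\alpha),\qquad\sigma<\frac\eta b.
$$

For large $\alpha$, we have $e\exp(-\alpha)>1$. The original worker therefore works manually, and $L=1$.

The improved worker can achieve $(1-\eta)/b+\sigma<1/b$ with $s=1$, and so delegates. Every effort $s\le1$ leaves failure at least $(1-\eta)/b$. Thus $\tilde L\ge\kappa(1-\eta)/b$.

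*Example 2 (returning to manual work; $a<b$).* Set $\sigma=2$, $\alpha=2n$, and $e=\exp(n)/n$, with $n$ large. Conditional on delegation, the original worker chooses $s=1/2$, with $(P,X)=(1/n,1)$. The improved worker chooses an interior effort, with

$$
(\tilde P,\tilde X)=\Big(\frac1{an},\ \frac{n+\ln(a/r)}{an}\Big)\longrightarrow\Big(0,\frac1a\Big).
$$

Choose $q$ and $c$ to solve $q+c=1+\eta$ and $q+c/b=1/a-\eta$. Then $c>0$, and $q\to(b-a)/(a(b-1))>0$ as $\eta\to0$.

For large $n$, the original worker delegates and the improved worker works manually. Letting $n\to\infty$ and then $\eta\to0$ gives

$$
L\to1,\qquad\tilde L=(q+c/b)+(\kappa-1)q\to\Gamma(a,b).
$$

*Example 3 (delegating blindly; $r>1$).* Set $c=1$, and choose $q\ge0$ with $r(q+1/b)>q+1$. Let $e=r(q+1/b-\eta)$ and $\sigma>ae\alpha$, so that nobody verifies. The original worker works manually and the improved worker delegates. Hence

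$$
L=\kappa q+1,\qquad\tilde L=\kappa q+\kappa/b-\kappa\eta.
$$

If $b=1$, we may take $q=0$, and the ratio tends to $\kappa$.

*Example 4 (dropping the check; $a<r$).* Set $F(w)=\min\{w,1\}$, $\alpha=\sigma=2$, $q=0$, $e=(1-\eta)r/a>1$, and $c>be$. Manual work is never optimal.

A complete check costs the original worker $1<e$, so $L=1$. It costs the improved worker $1/a>e/r$, so that worker does not verify. Thus $\tilde L=\kappa(1-\eta)/a$.

In each example the optimal actions are unique. Examples 2 and 4 give the last two terms of (4). Example 1 gives $\kappa/b$ when $a>1$. If $a=1<b$, Example 2 gives $\Gamma(1,b)=\kappa\ge\kappa/b$. If $a=b=1$, then $r>1$, and Example 3 gives $\kappa$. Only the last term of (4) needed a non-exponential curve. ∎

### 5.5 Proof of Theorem 3.3: Linear, uncapped verification

**Part 1.** Index delegated actions by depth. The two workers then have the same menu, and an action with original triple $(P,X,Y)$ has improved triple $(P,X/a,Y/b)$. Their optimality conditions are the hypotheses of Lemma 3.6, which gives the upper bound.

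The ratio $1$ is attained as before. For $a<b$, Example 2 gives the matching lower bound, since its optimal efforts are interior.

For $a>b$, choose $P^*$ and $X^*$ with

$$
P^*+X^*=1+\eta,\qquad P^*+X^*/a=1/b-\eta.
$$

Both are positive for small $\eta$, and $P^*\to(a-b)/(b(a-1))$. Take the limit instance

$$
q=0,\quad c=1,\quad e=2,\quad\alpha=1,\quad\sigma=X^*,\quad F(w)=(1-P^*/2)\min\{w,1\}.
$$

Since $P^*+X^*<2$, depth one is the unique best delegated action for both workers. The original worker prefers manual work, so $L=1$. The improved worker delegates, and

$$
\tilde L=1/b-\eta+(\kappa-1)P^*\to\Gamma(b,a).
$$

Condition (6) now follows from (3).

**Part 2.** The upper bound in Section 5.4 remains valid without the cap, so (5) is sufficient. Examples 2–4 also remain valid. If $b<\kappa$, Example 3 has $\tilde L>L$ for small $\eta$. If $a<\min\{r,\kappa\}$, Example 4 has $\tilde L>L$. If the last inequality in (5) fails, then $a<b$ and $\Gamma(a,b)>1$, so Example 2 applies. ∎

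### 5.6 Proof of Lemma 3.9: Critical tasks

Strict concavity gives $F(w)>wF'(w)$, so $N\in(0,1)$ and $e\in(0,1)$. At reliability $\alpha$, delegation to depth $x\in[0,\alpha]$ costs the worker

$$
e-e(1-m)F(x)+\theta tx/\alpha.
$$

At $\alpha=t$, the derivative vanishes at $x=w$, which is therefore the unique minimizer. The minimum is $em+e(1-m)N=m$.

For $\alpha>t$, depth $w$ costs less than $m$. For $\alpha<t$, every positive depth costs strictly more than it does at $t$, and depth zero already costs more than $m$. This proves the threshold claim.

Indifference at $t$ reads $P+\theta w+eF(w)c=q+c$, which gives the formula for $J$. Clearly $J(0)<0$. When $c=m$, we have $q=0$, and so $J(m)=e(1-F(w))>0$. ∎

### 5.7 Proof of Theorem 3.4: Every quality curve occurs

If $T\equiv0$, take one critical task with threshold above $\alpha_1$. Assume from now on that $T\not\equiv0$.

**Two families of tasks.** Fix $w\in(0,\alpha_0)$. For the *hard family*, choose any $m_+\in(0,1)$ and some $c_+\in(0,m_+)$ with $J(c_+)<0$. For the *easy family*, choose $c_-=m_-$, so that $q_-=0$ and $J>0$. Each family contains one critical task for every threshold $t\in I$.

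As $m_-\to0$, the numbers $e_-$, $c_-$, and $\theta_-$ tend to zero. We may therefore arrange that

$$
e_-<e_+,\qquad c_-<c_+,\qquad\theta_-\alpha_1<\theta_+\alpha_0.
$$

Within a family, only $\sigma=\theta_\pm t$ varies. Hence all the tasks are totally ordered by difficulty.

**Their quality curves.** Let $k_\pm(\alpha,t)$ be $Q-Q_0$ on the task with threshold $t$ in the corresponding family. It vanishes for $\alpha<t$. By (1), its value at $\alpha=t$ is $-\xi S(\kappa-1)J$. This value does not depend on $t$, and it is positive for the hard family and negative for the easy family. Write it as $\pm j_\pm$ with $j_\pm>0$, and put $K_\pm=k_\pm/j_\pm$.

For $\alpha\ge t$, the optimal depth is

$$
\min\big\{\alpha,\ (F')^{-1}\big(F'(w)\,t/\alpha\big)\big\}.
$$

Since $F$ is bounded and regular, $F'$ decreases to zero and has a continuously differentiable inverse on $(0,F'(0))$. The argument of the inverse stays in a compact subinterval. Thus the depth, and hence $K_\pm$, is Lipschitz on the triangle $\alpha_0\le t\le\alpha\le\alpha_1$.

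Consequently, there are Borel functions $D_\pm$, bounded in absolute value by some $\Lambda>0$, such that

$$
K_\pm(\alpha,t)=\pm1+\int_t^\alpha D_\pm(x,t)\,dx. \tag{9}
$$

**Choosing the weights.** Let $*\in\{+,-\}$ be the sign of $T(\alpha_0)$, chosen arbitrarily if that value is zero. The function

$$
T_1(\alpha)=T(\alpha)-|T(\alpha_0)|\,K_*(\alpha,\alpha_0)
$$

is Lipschitz and vanishes at $\alpha_0$. Fix a bounded Borel version of $T_1'$.

Write $f^\pm=\max\{\pm f,0\}$, and consider the equation

$$
f(x)=T_1'(x)-\int_{\alpha_0}^x\big[D_+(x,t)f^+(t)+D_-(x,t)f^-(t)\big]\,dt. \tag{10}
$$

For any two functions $f$ and $h$, we have $|f^+-h^+|+|f^--h^-|=|f-h|$. The right side of (10) is therefore a contraction with factor $1/2$ on bounded Borel functions, under the norm $\sup_x\exp(-2\Lambda x)|f(x)|$. So (10) has a bounded solution $f$.

By (9), Fubini's theorem, and (10),

$$
\int_{\alpha_0}^\alpha\big[K_+(\alpha,t)f^+(t)+K_-(\alpha,t)f^-(t)\big]\,dt=\int_{\alpha_0}^\alpha T_1'(x)\,dx=T_1(\alpha).
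$$

Give the two families the nonnegative densities $f^\pm(t)/j_\pm$. Add an atom of mass $|T(\alpha_0)|/j_*$ on the task of family $*$ with threshold $\alpha_0$. The integral of $Q-Q_0$ against this measure is exactly $T(\alpha)$. The total mass $M$ is finite and positive. Dividing by $M$ gives the required job, with $\gamma=1/M$. ∎

### 5.8 Proof of Theorem 3.5: Every local ranking occurs

**One task.** Fix $w\in(0,\alpha_0)$ and $m\in(0,1)$, and let $X=\theta w$. By Lemma 3.9, for every $\delta$ sufficiently close to zero there is a $c\in(0,m)$ with $J(c)=\delta X$. Equivalently, $(1-eF(w))c=(1+\delta)X$. Give this task the threshold $t=\alpha_0\exp(\varepsilon h)$, where $h$ is a fixed real number.

For small $\varepsilon$, every worker's best delegated effort is interior, so the cap plays no role. By regularity, the optimal depth is a continuously differentiable function of the parameters.

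Consider the worker's advantage from delegation, $q+c-V_D$, with $q$ held fixed. It is zero at $\varepsilon=0$. By the envelope theorem, its derivatives there with respect to $\ln(\alpha/t)$ and $\ln c$ are $X$ and $(1+\delta)X$. Worker $i$'s advantage is therefore

$$
\varepsilon X\,[\,x_i-y_i-h-\delta y_i\,]+o(\varepsilon).
$$

Whenever the bracket is nonzero, its sign determines the workflow for small $\varepsilon$. By (1), the worker's institutional loss is then

$$
\kappa q+c+(\kappa-1)\,\delta X\cdot\mathbf 1[x_i-y_i-h>\delta y_i]+O(\varepsilon). \tag{11}
$$

**Two tasks.** Fix a line $x-y=\zeta$ and a height $y_0$ different from every $y_i$. Choose $\delta>0$ so small that $|x_i-y_i-\zeta|>\delta|y_i-y_0|$ for every worker off the line. Take the two tasks with parameters

$$
(\delta,\ h=\zeta-\delta y_0)\qquad\text{and}\qquad(-\delta,\ h=\zeta+\delta y_0).
$$

A worker off the line delegates on both tasks or on neither, so the indicator terms in (11) cancel. A worker on the line delegates only on the second task if $y_i>y_0$, and only on the first if $y_i<y_0$.

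Up to an additive constant and an $O(\varepsilon)$ error, total quality on the pair is therefore a fixed positive multiple of

$$
\mathbf 1[x_i-y_i=\zeta]\cdot\operatorname{sign}(y_i-y_0). \tag{12}
$$

**Combining pairs.** A height below all workers makes (12) equal to $+1$ on the chosen line, and a height above all workers makes it $-1$. Intermediate heights give upward steps. The target $T$ is non-decreasing along each such line, so it is a finite nonnegative combination of the functions (12). By including cancelling $+1$ and $-1$ terms if necessary, we may assume that the total weight is positive.

Mix the corresponding pairs of tasks and normalize. The weights do not depend on $\varepsilon$, so neither do $C$ and $\gamma$. ∎

### 5.9 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Imitation still gives $\tilde V\le V$, so $\tilde L\le\kappa\tilde V\le\kappa L$. For $b=1$, the matching lower bound follows from Theorem 3.1.

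For $b>1$, take

$$
\text{fee}=1,\qquad q=1-\eta,\qquad c=\sqrt b\,\eta,\qquad 0<e<(\sqrt b-1)\eta,
$$

with verification too expensive to use. Then $1+e<q+c$ and $q+c/b<1$. The original worker delegates and the improved worker works manually, so

$$
\tilde L/L\ge\frac{\kappa(1-\eta)}{1+\kappa e}\longrightarrow\kappa.
$$

Multiplying the fee and $q,c,e$ by a small constant gives a genuine instance with the same ratio. ∎

**Proposition 4.2.** Fix a task. Since $V_D$ is non-increasing in $\alpha$, the worker switches from manual work to delegation at most once along the sequence, and never switches back.

The loss is constant before the switch. It is non-increasing afterward, by Lemma 3.7. At the switch, it moves from at least $m$ to at most $\kappa m$. The total increase is therefore at most $(\kappa-1)m\le(\kappa-1)(\kappa q+c)$.

Average over tasks, use convexity of the positive part, and multiply by $\xi S$. Example 1 with $b=r=1$ shows that the constant cannot be reduced. ∎

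## 6 Conclusions, limitations, and future work

The monotonicity results of [1] concern a single task and a single workflow regime. Corollary 3.2 and Theorem 3.3 give exactly the improvements for which monotonicity extends to all tasks and regimes. Theorems 3.4 and 3.5 show how little further structure survives averaging over a job.

These are worst-case results. The extremal tasks have rare errors and lie near a workflow boundary, and we do not claim that they are typical. The realization theorems require the worker to observe each task's difficulty, and their scale $\gamma$ can be small. Throughout, the worker's own accuracy $p_w$ is held fixed.

Two exact ratios remain undetermined here. For the inverse-linear curve alone, Theorem 3.1 gives only an upper bound. For the uncapped linear model with $r>1$, we determine the safe set but not the ratio. It would also be useful to know how much the safe set grows when the distribution of task difficulty is known to be smooth.

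## References

[1] L. Huang, W. Xiao, and N. K. Vishnoi. Delegation and verification under AI. ICML 2026. arXiv:2603.02961.

[2] J. Gans. A model of artificial jagged intelligence. arXiv:2601.07573, 2026.

[3] H. Bastani and G. P. Cachon. The human-AI contracting paradox. Working paper, 2025.

[4] Q. Yin, Z. Su, and S. Li. Overcoming the incentive collapse paradox. arXiv:2603.27049, 2026.

[5] A. Qi and M. Wang. The scaling paradox in human–AI collaboration. arXiv:2608.00818, 2026.

[6] L. Gan and E. Gan. Maintaining human verification capacity under automation. arXiv:2609.38459, 2026.

[7] T. Alon, P. Dütting, Y. Li, and I. Talgam-Cohen. Approximate optimality of linear contracts under uncertainty. arXiv:2211.06850.

[8] S. Peltzman. The effects of automobile safety regulation. *Journal of Political Economy* 83(4), 1975.

[9] B. Holmström and P. Milgrom. Multitask principal–agent analyses: Incentive contracts, asset ownership, and job design. *Journal of Law, Economics, and Organization* 7, 1991.

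[10] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM* 49(2), 2002.

[11] U. Nadav and T. Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. WINE 2010.

[12] G. Debreu. Excess demand functions. *Journal of Mathematical Economics* 1(1), 1974.
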